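# How Sparse Can Kernel Interpolation Be? Density Bounds for Product Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured kernel interpolation (SKI) approximates each value of a Gaussian process by a combination of $s$ values taken from a fixed set of $m$ inducing points. Sparse grids have been proposed to control $m$, and simplicial weights to control $s$. We determine how far both can be reduced together for product Matérn kernels of smoothness $\nu$ in dimension $d\ge2$, allowing arbitrary inducing points and real weights. For $1/d\le\theta<1$, the least $s$ that gives uniform root-mean-square interpolation error $O(m^{-\theta\nu})$ as $m\to\infty$ satisfies
$$\ln(s+1)=\Theta\Big(\theta d\,\ln\frac{2+\nu}{1-\theta}\Big),$$
with absolute constants. We also prove $s+1\ge(1+\nu)^{\theta d}$, and match the leading constant in this exponent when $\nu\to\infty$, $\theta\to0$ and $\theta d\to\infty$. It follows that a fixed rate $m^{-\alpha}$, with $\alpha\le\nu/2$, is attainable with $s$ polynomial in $d$ exactly when $\nu=\Omega(d)$.

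## 1 Introduction

Gaussian process (GP) regression on $n$ data points requires linear algebra with a dense $n\times n$ kernel matrix. Iterative solvers reduce this task to matrix-vector multiplications (MVMs), so a good kernel approximation is one that is accurate and cheap to multiply by.

**Structured Kernel Interpolation.** SKI [1] uses the approximation $WK_UW^T$. Here $K_U$ is the kernel matrix of $m$ inducing points, and each row of $W$ holds interpolation weights for one data point. The largest number $s$ of nonzeros in a row is called the *density*. When $K_U$ is structured, an MVM costs about $ns+m$ operations.

**Two Curses of Dimensionality.** With dense grids and tensor-product weights, both $m$ and $s$ are exponential in the dimension $d$. Yadav, Sheldon and Musco [2] reduce $m$ by using a sparse grid of level $\ell$, and reduce $s$ by interpolating on simplices. Their stated density is $(d+1)\binom{\ell+d-1}{d-1}$. They name the binomial factor as a limitation, and leave open whether it can be reduced and how far the approach can scale with $d$.

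**The Least Possible Density.** We study these questions for product Matérn kernels, whose mixed smoothness is the standard setting for sparse grids. At smoothness $\nu$, the best root-mean-square interpolation error is $m^{-\nu}$ up to logarithms. We ask what density is needed to retain a rate $m^{-\alpha}$ with $\nu/d\le\alpha<\nu$. The inducing points and weights are unrestricted, and rates refer to $m\to\infty$ with the other parameters fixed.

In summary, for $d\ge2$ we prove the following.

- Every rule with rate $m^{-\alpha}$ has $s+1\ge\max\{2,1+\nu\}^{\alpha d/\nu}$. At fixed smoothness, therefore, no interpolation rule escapes both curses.
- Density $\nu^{(1+o(1))\alpha d/\nu}$ suffices when $\alpha$ is fixed and $1\ll\nu\ll d$. Throughout the range of $\alpha$, our bounds determine $\ln(s+1)$ up to absolute constants.
- For fixed $d$ and $\nu$, the least density that gives error $m^{-\nu}$ up to logarithms has order $(\ln m/\ln\ln m)^{d-1}$. At this accuracy the binomial factor of [2] can be reduced by a factor of order $(\ln\ell)^{d-1}$, and no more.

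## 2 Background

**Notation.** We write $\mathbb N_0=\{0,1,\dots\}$. For vectors, $T\circ y$ and $y/T$ denote coordinatewise operations, and $y^a=\prod_i y_i^{a_i}$. A *measure* always means a finitely supported signed measure. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\hat\mu(\xi)=\int e^{\mathrm i\xi\cdot y}d\mu(y)$. Throughout, $p=\lfloor\nu\rfloor+1$.

For $\nu>0$, let $\rho(t)\propto(1+t^2)^{-\nu-1/2}$ be a probability density on $\mathbb R$. The product Matérn kernel is
$$k(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}\prod_{i=1}^d\rho(\xi_i)\,d\xi .$$
If $f$ is the centered GP with this kernel, define
$$\|\mu\|^2=\mathbb E\,\mu(f)^2=\int|\hat\mu(\xi)|^2\prod_i\rho(\xi_i)\,d\xi .$$
Other fixed length-scales give an equivalent norm.

### 2.1 Interpolation Rules

A *rule* on a finite set $U\subset\mathbb R^d$ assigns weights $w_x\in\mathbb R^U$ to each $x\in[0,1]^d$. Its residual at $x$ is
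$$\mu_x=\delta_x-\sum_{u\in U}w_{x,u}\,\delta_u ,$$
and its *error* is $\sup_x\|\mu_x\|$. This is also its worst-case uniform error on the unit ball of the reproducing kernel Hilbert space.

Let $E(m,s)$ be the infimum of the error over all $U$ with $|U|\le m$ and all rules of density at most $s$. Our object of study is
$$s^*(\alpha)=\min\{s:\ E(m,s)=O(m^{-\alpha})\text{ as }m\to\infty\}.$$
It depends on $d$ and $\nu$, and the implied constant may depend on everything except $m$.

The SKI kernel is $\tilde k(x,x')=w_x^TK_Uw_{x'}$. Its accuracy is related to the interpolation error as follows.

**Proposition 1 (Kernel error).** *A rule with error $\epsilon$ has $|k-\tilde k|\le2\epsilon+\epsilon^2$ on $[0,1]^d\times[0,1]^d$. Conversely, suppose the rule is also defined on $U$, with $\mu_u=0$ for $u\in U$. If $|k-\tilde k|\le\epsilon'$ for all pairs of points of $[0,1]^d\cup U$, then $\|\mu_x\|^2\le(1+2\|w_x\|_1)\epsilon'$.*

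### 2.2 Sparse Grids

We use the combination technique [3, 4] with an arbitrary refinement ratio, and apply it to groups of coordinates. Partition the coordinates into $g$ groups. Suppose group $i$ has rules $I^{(i)}_1,I^{(i)}_2,\dots$, each identified at a given point with its weight measure. Set $I^{(i)}_0=0$. For $\ell\ge g$, the combined rule is
$$\sum_{l_1,\dots,l_g\ge1,\ \|l\|_1\le\ell}\ \bigotimes_{i=1}^g\big(I^{(i)}_{l_i}-I^{(i)}_{l_i-1}\big).\tag{1}$$

**Proposition 2 (Properties of the combined rule).** *Let $T\ge2$ and $V,C_0\ge1$. Suppose each $I^{(i)}_l$ has at most $C_0V^l$ inducing points, density at most $P$, and error at most $C_0T^{-\nu l}$. Then (1) is a linear combination of*
$$G\le\min\Big\{\binom{\ell}{g},\ g\binom{\ell-1}{g-1}\Big\}$$
*product rules, and it has:*

- *(P1) at most $GC_0^gV^\ell$ inducing points;*
- *(P2) density at most $GP^g$;*
- *(P3) error at most $C\ell^{g-1}T^{-\nu(\ell+1-g)}$, where $C$ depends only on $C_0,g,\nu$.*

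Both propositions follow from standard calculations, given in Appendix A.

## 3 The Density of Structured Kernel Interpolation

Our main result is the following. Section 3.1 supplies the lower bounds and Section 3.2 the construction. All proofs are in Appendix B.

**Theorem 1.** *Consider the product Matérn kernel with $d\ge2$ and $\nu>0$. In (a)–(c), let $1/d\le\theta<1$ and $s^*=s^*(\theta\nu)$.*

*(a) With absolute implied constants,*
$$\ln(s^*+1)=\Theta\Big(\theta d\ln\frac{2+\nu}{1-\theta}\Big).$$

*(b) We have $s^*+1\ge\max\{2,1+\nu\}^{\theta d}$. Along any sequence of parameters with $\nu\to\infty$, $\theta\to0$ and $\theta d\to\infty$,*
$$s^*=\nu^{(1+o(1))\theta d}.$$

*(c) If $1-\theta\le1/(4d)$, then*
$$\lceil\nu/2\rceil^d\Big(\frac1{4d(1-\theta)}\Big)^{d-1}\le s^*\le d\,p^d\Big(\frac e{1-\theta}\Big)^{d-1}.$$

*(d) Fix $d$ and $\nu$. If $E(m,s_m)\le m^{-\nu}(\ln m)^{O(1)}$, then $s_m=\Omega\big((\ln m/\ln\ln m)^{d-1}\big)$. Some sequence $s_m$ of this order attains such an error.*

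The density of the classical combination technique is the product of a local factor $p^d$ and the number of grids. Part (c) shows that for fixed $d$ and $\theta$ near 1, every rule pays this product, up to a constant depending only on $d$. A cheaper local rule, such as the simplicial one, can reach the same rate only by using correspondingly more grids.

**Corollary 1.** *Fix $\alpha>0$ and let $\nu=\nu(d)\ge2\alpha$. Then $s^*(\alpha)$ is bounded by a polynomial in $d$ if and only if $\nu(d)=\Omega(d)$.*

### 3.1 A Lower Bound for Arbitrary Inducing Points

All of the lower bounds come from one statement. For an integer $N\ge1$, define
$$\kappa(N)=\max\Big\{\sum_{i=1}^d\min(a_i,\nu):\ a\in\mathbb N_0^d,\ \prod_{i=1}^d(a_i+1)\le N\Big\}.$$

**Theorem 2.** *Let $d\ge2$, $\nu>0$, $N\ge1$ and $\eta>0$. There are $c=c(d,\nu,N,\eta)>0$ and $m_0=m_0(d)$ with the following property. Let $m\ge m_0$ and $|U|\le m$, and let $s$ and $\tau\in(0,1]$ satisfy*
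$$s\cdot\min\Big\{1,\frac{\tau}{1-\tau}\Big\}^{d-1}<N,$$
*where the minimum is 1 at $\tau=1$. Then every rule on $U$ of density at most $s$ has*
$$\|\mu_x\|\ge c\,(m\ln^dm)^{-(1-\tau)\nu-\tau(\kappa(N)+\eta)/d}$$
*for all $x$ in a subset of $[0,1]^d$ of volume at least $1/2$.*

The proof has two ingredients. The first is geometric. Around a typical $x$ there are many boxes of equal volume and different shapes, and each inducing point lies in only a small fraction of them. Some box therefore contains fewer than $N$ of the points that the rule uses at $x$.

The second ingredient limits how much cancellation $N$ points can produce. A tensor-product finite difference of orders $a_1,\dots,a_d$ and step $h$ uses $\prod_i(a_i+1)$ points. Its Fourier transform is bounded by $\prod_i\min(2,h|\xi_i|)^{a_i}$, so its norm is at most $h^{\sum_i\min(a_i,\nu)-o(1)}$. We show that finite differences are extremal: in a suitable multiscale norm, contracting *any* measure with $N$ atoms by a factor $h$ leaves at least an $h^{\kappa(N)+o(1)}$ fraction of its norm (Proposition 4). This holds uniformly, even for clustered points and unbounded weights, and it is the main new step.

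### 3.2 Sparse Grids over Groups of Coordinates

To attain a fraction $\theta$ of the optimal exponent, we form about $\theta d$ groups of about $1/\theta$ coordinates and apply (1) across groups. Matching the lower bound then calls for a rule of order $p$ within each group that uses only slightly more than $p$ points, whatever the size of the group. Algorithm 1 does this by interpolating along a curve that passes very close to $x$.

> **Algorithm 1: Interpolation within one group**
>
> **Input:** $x\in[0,1]^\gamma$ and integers $R\ge2$, $D\ge1$. Set $h=R^{-D}$, $J=\lceil\log_2p\rceil$ and $P=pD$.
>
> 1. Expand $x=\sum_{i\ge1}c_iR^{-i}$ with $c_i\in\{0,\dots,R-1\}^\gamma$, and let $y_0=\sum_{i\le D}c_iR^{-i}$.
> 2. For $0\le j<J$, let $Q_j(z)=R^{-1}\sum_{i=0}^{2^jD-1}c_{2^jD+1+i}\,z^i$.
> 3. Let $y(z)=y_0+\sum_{j<J}h^{2^j}Q_j(z)$.
> 4. Let $L_0,\dots,L_{P-1}$ be the Lagrange basis for the nodes $0,\dots,P-1$.
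>
> **Output:** the points $y(0),\dots,y(P-1)$ with weights $L_0(1/R),\dots,L_{P-1}(1/R)$.

**Proposition 3.** *Algorithm 1 has error at most $CR^{-\nu D}$. Its points lie in a set $Z^\gamma$ that does not depend on $x$, with $|Z|\le CR^{D+J}$. Here $C$ depends only on $\nu,\gamma,D$.*

Inserting these rules into Proposition 2 gives the general upper bound.

**Theorem 3.** *For every integer $\gamma\ge1$ and every $\varepsilon\in(0,1)$,*
$$s^*\Big(\frac{(1-\varepsilon)^2\nu}{\gamma}\Big)\le\Big(\frac{2e\,p\,(1+\lceil\log_2p\rceil)}{\varepsilon^2}\Big)^{\lceil d/\gamma\rceil}.$$

**Fast multiplication.** For half-integer $\nu$ and fixed $d,\gamma,\varepsilon$, this construction admits an exact MVM with $WK_UW^T$ in $O(n+m)$ arithmetic operations. The inducing set consists of a bounded number of Cartesian grids, so each block of $K_U$ is a Kronecker product of one-dimensional kernel matrices. The one-dimensional kernel is a polynomial in $|t|$ times $e^{-|t|}$, so each factor can be applied to sorted points in linear time by prefix sums. Applying the size-reducing factors first keeps every intermediate array of size at most $m$.

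## 4 Examples

Table 1 evaluates the lower bounds for three common kernels. The first numerical column uses $\alpha\le\kappa(s+1)/d$, which is the case $\tau=1$ of Theorem 2. The other two use Theorem 1(b). These are proved bounds on asymptotic rates, and we report no experiments.

**Table 1.** Bounds valid for all inducing points and weights.

| $\nu$ | Exponent $\alpha$ at density $d+1$, for $d=10$ | $s^*(\nu/2)$ for $d=10$ | $s^*(\nu/2)$ for $d=20$ |
|---|---|---|---|
| $1/2$ | $\le0.15$ | $\ge31$ | $\ge1{,}023$ |
| $3/2$ | $\le0.35$ | $\ge97$ | $\ge9{,}536$ |
| $5/2$ | $\le0.45$ | $\ge525$ | $\ge275{,}854$ |

The cost rises quickly with the rate. For $d=10$ and any $\nu$, inequality (5) below gives $s^*(3\nu/4)\ge3^9=19{,}683$.

The bounds also constrain the kernel approximation. Consider rules that are exact on $U$ and have $\sup_x\|w_x\|_1=m^{o(1)}$. By Proposition 1 and inequality (4) below, entrywise kernel error $O(m^{-2\alpha})$ on $[0,1]^d\cup U$ forces $s+1\ge\max\{2,1+\nu\}^{\alpha d/\nu}$.

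## 5 Related Works

SKI was introduced by Wilson and Nickisch [1]. Simplicial weights appear in Kapoor et al. [5] and in [2]. Moreno, Xiao and Mei [6] prove error bounds for cubic interpolation on dense grids. These works analyze particular rules.

Recovery of functions with mixed smoothness has a large literature [7], including recent work on Matérn sparse grids [8] and on explicit point sets that improve on sparse grids [9]. There the resource is the total number of samples. We know of no earlier matching bounds when the number used at each point is also limited.

The closest result in approximation theory is by Davydov and Schaback [10]. They show that the convergence order of a fixed, rescaled stencil in isotropic Sobolev spaces is limited by its polynomial exactness. Our stencils may change shape with $x$ and $m$, as those of Algorithm 1 do, so we need an estimate that is uniform over shapes.

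The closest lower bound is Chazelle's [11] for dominance sums in the semigroup model, where subtraction is not allowed. It gives query time $\Omega((\log n/\log(2m/n))^{d-1})$ for $n$ points and storage $m$. Our averaging over box shapes is modeled on the geometry behind that bound, and Theorem 1(d) is its analogue for signed interpolation. Averaging alone gives no dependence on $\nu$.

Several other ingredients have known sources. The rank argument in Lemma 3 is the cone-size argument from polynomial identity testing [12], and is closely related to Sauer's theorem on interpolation from hyperbolic crosses [13]. Obtaining one good scale by compactness and then iterating is a standard method in elliptic regularity. Turning the digits of a query into the coefficients of a curve follows an idea used for multipoint evaluation over finite fields by Bhargava, Ghosh, Kumar and Mohapatra [14].

## 6 Discussion

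For product Matérn kernels of fixed smoothness, the two curses of dimensionality in SKI can be traded against each other but cannot both be removed. Sparse grids over suitably sized groups of coordinates attain the best trade-off, up to an absolute constant in $\ln(s+1)$.

**Limitations and future work.** Our results are asymptotic in $m$. The constant in Theorem 2 comes from compactness and is not explicit, and the constants in the construction may be large. We therefore make no claim about practical grid sizes. The lower bounds count nonzero weights on point values. They do not exclude faster algorithms for multiplying by $W$, and they apply to entrywise kernel error only through Proposition 1. Extending them to arbitrary sparse factorizations of the kernel remains open, as does the leading constant in Theorem 1(a) at fixed $\nu$.

# Supplementary Appendices

## A Background – Omitted details

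### A.1 Proof of Proposition 1

We have $\tilde k(x,x')=\mathbb E[(f(x)-\mu_x(f))(f(x')-\mu_{x'}(f))]$ and $k(x,x)=1$, so the first claim follows from Cauchy–Schwarz. For the second, exactness on $U$ gives $\tilde k(x,u)=(K_Uw_x)_u$. Expanding the variance then gives
$$\|\mu_x\|^2=(k-\tilde k)(x,x)-2\sum_uw_{x,u}(k-\tilde k)(x,u)\le(1+2\|w_x\|_1)\epsilon'.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

In (1), the coefficient of $\bigotimes_iI^{(i)}_{l_i}$ is the sum of $(-1)^{\|v\|_1}$ over $v\in\{0,1\}^g$ with $\|l+v\|_1\le\ell$. It vanishes unless $\ell-g<\|l\|_1\le\ell$. There are $\binom{j-1}{g-1}$ positive integer vectors with sum $j$, and $\binom\ell g$ with sum at most $\ell$. This proves the bound on $G$, and (P1) and (P2) follow.

By the triangle inequality, $\|I^{(i)}_l-I^{(i)}_{l-1}\|\le2C_0T^{-\nu(l-1)}$ for all $l\ge1$. The norm is multiplicative on tensor products. Hence the sum (1), taken over all $l$, converges absolutely to $\delta_x$. The omitted terms have total norm at most
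$$\sum_{j>\ell}j^{g-1}(2C_0)^gT^{-\nu(j-g)}\le C\ell^{g-1}T^{-\nu(\ell+1-g)},$$
where we used $T\ge2$. $\blacksquare$

### A.3 From approximation order to error

**Lemma 1.** *Let $0<h\le1$. If a measure on $\mathbb R^\gamma$ satisfies $|\hat\mu(\xi)|\le A\min\{1,h^p(1+\|\xi\|_1)^p\}$, then $\|\mu\|\le C_{\nu,\gamma}Ah^\nu$.*

*Proof.* Since $1+\|\xi\|_1\le\gamma\max_i(1+|\xi_i|)$,
$$\|\mu\|^2\le CA^2\int_1^\infty\min\{1,(ht)^{2p}\}\,t^{-2\nu-1}dt .$$
Split the integral at $t=1/h$. Both parts are $O(h^{2\nu})$ because $p>\nu$. $\blacksquare$

The *Lagrange rule* with spacing $h$ interpolates at $p$ consecutive points of $h\mathbb Z$, starting from $h\lfloor x/h\rfloor$. Its weights are bounded, and it is exact on polynomials of degree below $p$. By Taylor's theorem and Lemma 1, its error is $O(h^\nu)$. With $h=T^{-l}$, these one-dimensional rules satisfy the hypotheses of Proposition 2 with $V=T$, $P=p$, and $C_0$ depending only on $\nu$.

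## B The Density of Structured Kernel Interpolation – Omitted details

### B.1 A multiscale norm

Fix $d,\nu,N$. Constants in B.1–B.3 may depend on these. Put $r=\max\{N,\lceil\nu\rceil+1\}$. Let $\mathcal F$ be the set of smooth functions supported in $[-1,1]^d$ with $|\partial^a\varphi|\le1$ for all $a\in\{0,\dots,r\}^d$.

For $T\in[1,\infty)^d$ and $z\in\mathbb R^d$, write $\varphi_{T,z}(y)=\varphi(T\circ(y-z))$ and $\omega(T)=\prod_iT_i^\nu$. Define
$$[\mu]=\sup_{\varphi\in\mathcal F,\ T\in[1,\infty)^d,\ z\in\mathbb R^d}\frac{|\mu(\varphi_{T,z})|}{\omega(T)} .$$
This is finite, being at most the total variation of $\mu$.

**Lemma 2.** *Let $\psi$ and $\chi$ be smooth and compactly supported, and let $T\in[1,\infty)^d$.*

1. *$|\mu(\psi_{T,z})|\le C_\psi\,\omega(T)[\mu]$.*
2. *$[\chi\mu]\le C_\chi[\mu]$.*
3. *If $\sigma$ is the image of $\mu$ under $y\mapsto T\circ(y-z)$, then $[\sigma]\le\omega(T)[\mu]$.*
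4. *$[\mu]\le C\|\mu\|$.*

*Proof.* (1) A partition of unity writes $\psi$ as a finite linear combination of translates of members of $\mathcal F$.

(2) For $\varphi\in\mathcal F$ we have $\chi\varphi_{T,z}=\tilde\varphi_{T,z}$, where $\tilde\varphi(y)=\chi(z+y/T)\varphi(y)$. Since every $T_i\ge1$, Leibniz's rule gives $\tilde\varphi\in C_\chi\mathcal F$.

(3) We have $\sigma(\varphi_{T',z'})=\mu(\varphi_{T\circ T',\,z+z'/T})$ and $\omega(T\circ T')=\omega(T)\omega(T')$.

(4) Fourier inversion and Cauchy–Schwarz give
$$|\mu(\varphi_{T,z})|^2\le C\|\mu\|^2\int|\widehat{\varphi_{T,z}}(\xi)|^2\prod_i(1+\xi_i^2)^{\nu+1/2}d\xi .$$
Substitute $\xi=T\circ\zeta$ and use $1+T_i^2\zeta_i^2\le T_i^2(1+\zeta_i^2)$. The integral is then at most $\omega(T)^2\int|\hat\varphi(\zeta)|^2\prod_i(1+\zeta_i^2)^rd\zeta$. By Plancherel's theorem this is at most $C\omega(T)^2$. $\blacksquare$

### B.2 The contraction inequality

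**Lemma 3.** *Let $\sigma_1,\sigma_2,\dots$ be measures with at most $N$ atoms each, all supported in one cube. Suppose each moment sequence $\sigma_n(y^a)$ is bounded, and $|\sigma_n(\varphi_n)|\ge1/2$ for some $\varphi_n\in\mathcal F$. Then there is $a\in\mathbb N_0^d$ with $\prod_i(a_i+1)\le N$ such that $\sigma_n(y^a)$ has a nonzero limit along a subsequence.*

*Proof.* By a diagonal argument, assume that $\sigma_n(y^a)\to M_a$ for every $a$.

The atoms of $\sigma_n$ lie in a Cartesian grid inside the cube, with at most $N$ values per coordinate. On this grid, $\varphi_n$ agrees with its tensor-product Newton interpolant, which has degree below $N$ in each variable. The Newton coefficients are mixed divided differences of $\varphi_n$, so they have magnitude at most 1. The monomial coefficients are therefore bounded independently of $n$. Since $|\sigma_n(\varphi_n)|\ge1/2$, some $M_a$ is nonzero.

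Let $a$ be the lexicographically least index with $M_a\ne0$. Consider the matrix
$$H_{j,j'}=M_{a+j-j'},\qquad 0\le j,j'\le a\ \text{ coordinatewise}.$$
If $j$ precedes $j'$ lexicographically, then $a+j-j'$ precedes $a$, so $H_{j,j'}=0$. Thus $H$ is triangular with diagonal entries $M_a$, and its rank is $\prod_i(a_i+1)$.

On the other hand, $H$ is the limit of the matrices with entries $\sigma_n(y^jy^{a-j'})$. Each of these is a sum of at most $N$ rank-one matrices, one for each atom. Hence $H$ has rank at most $N$. $\blacksquare$

For $\lambda\ge1$, let $\mu^\lambda$ denote the image of $\mu$ under $y\mapsto y/\lambda$.

**Proposition 4.** *For every $\eta>0$ there is $c>0$ such that, for all measures $\mu$ with at most $N$ atoms and all $\lambda\ge1$,*
$$[\mu^\lambda]\ge c\,\lambda^{-\kappa(N)-\eta}[\mu].$$

*Proof.* Write $\kappa=\kappa(N)$.

**One good scale.** We claim that there is $\lambda_0\ge2$ such that every such $\mu$ satisfies
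$$[\mu^\lambda]\ge\lambda^{-\kappa-\eta}[\mu]\quad\text{for some }\lambda\in[2,\lambda_0].\tag{2}$$
If not, there are measures $\mu_n$ with at most $N$ atoms such that $[\mu_n]=1$ and $[\mu_n^\lambda]<\lambda^{-\kappa-\eta}$ for all $\lambda\in[2,n]$.

Choose $\varphi_n,T_n,z_n$ attaining at least half the supremum that defines $[\mu_n]$. Define the rescaled measure $\sigma_n$ by
$$\sigma_n(\psi)=\mu_n(\psi_{T_n,z_n})/\omega(T_n).$$
It has at most $N$ atoms, and $|\sigma_n(\varphi_n)|\ge1/2$. By Lemma 2(1), $|\sigma_n(\psi)|\le C_\psi$ for every smooth compactly supported $\psi$.

Pass to a subsequence along which the number of atoms is constant and each labelled atom either converges or tends to infinity. Let $\sigma_n'$ be the part of $\sigma_n$ carried by the convergent atoms. These lie in a fixed cube $B$ centered at the origin. On any fixed compact set, $\sigma_n$ and $\sigma'_n$ agree for large $n$.

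Take a smooth compactly supported $\chi$ equal to 1 on $B$. For each $a$ and large $n$, we have $\sigma'_n(y^a)=\sigma_n(\chi y^a)$, so these moments are bounded. Lemma 3 now gives an index $a$ and a further subsequence with
$$\prod_i(a_i+1)\le N,\qquad\sigma_n'(y^a)\to M\ne0 .$$

Put $\psi=\chi y^a$ and fix $\lambda\ge2$. We test $\mu_n^\lambda$ against a copy of $\psi$ that shrinks along with the measure only in the coordinates where $a_i\ge\nu$. Set $\Lambda_i=\lambda$ if $a_i<\nu$, and $\Lambda_i=1$ otherwise. Let $T_n'=\lambda T_n/\Lambda\in[1,\infty)^d$. The map $y\mapsto y/\Lambda$ sends $B$ into $B$, so for large $n$,
$$\mu_n^\lambda(\psi_{T_n',\,z_n/\lambda})=\omega(T_n)\,\sigma_n\big(\psi(\cdot/\Lambda)\big)=\omega(T_n)\,\lambda^{-\sum_{i:a_i<\nu}a_i}\,\sigma_n'(y^a).$$
By Lemma 2(1), the left side has magnitude at most
$$C_\psi\,\omega(T_n')[\mu_n^\lambda]=C_\psi\,\omega(T_n)\,\lambda^{\nu\,\#\{i:a_i\ge\nu\}}[\mu_n^\lambda].$$
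Since $\sum_i\min(a_i,\nu)\le\kappa$, we obtain
$$|\sigma_n'(y^a)|\le C_\psi\lambda^\kappa[\mu_n^\lambda]\le C_\psi\lambda^{-\eta}$$
for large $n$. Hence $|M|\le C_\psi\lambda^{-\eta}$. Neither $M$ nor $\psi$ depends on $\lambda$, so letting $\lambda\to\infty$ contradicts $M\ne0$. This proves (2).

**Iteration.** Applying (2) repeatedly gives scales $1=t_0<t_1<\cdots$ with consecutive ratios in $[2,\lambda_0]$ and $[\mu^{t_j}]\ge t_j^{-\kappa-\eta}[\mu]$. If $t_j\le\lambda<t_{j+1}$, Lemma 2(3) gives
$$[\mu^\lambda]\ge\lambda_0^{-\nu d}[\mu^{t_j}]\ge\lambda_0^{-\nu d}\lambda^{-\kappa-\eta}[\mu].\qquad\blacksquare$$

### B.3 Proof of Theorem 2

Put $L=\ln(m\ln^dm)$. For a given $x$, let $t_i(u)=-\ln\min\{1,|u_i-x_i|\}$.

**Choosing $x$.** Let $x$ be uniform on $[0,1]^d$. For fixed $u$, the variables $t_i(u)$ are independent and satisfy $\Pr[t_i(u)>t]\le2e^{-t}$. Their sum is thus stochastically dominated by $d\ln2$ plus a sum of $d$ independent standard exponentials. For large $m$ it exceeds $L$ with probability at most $C_dL^{d-1}e^{-L}$. Since $mL^{d-1}e^{-L}=O(1/\ln m)$, a union bound shows that for $m\ge m_0(d)$,
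$$\sum_it_i(u)\le L\quad\text{for all }u\in U\tag{$*$}$$
holds on a set of volume at least $1/2$. Fix such an $x$. In particular, $x\notin U$.

**Choosing a box.** Let $\Sigma$ be the simplex of vectors $b\ge0$ with $\sum_ib_i=(1-\tau)L$. For $b\in\Sigma$, let
$$B_b=\{y:\ |y_i-x_i|<e^{-b_i}\text{ for all }i\}.$$
We claim that some $B_b$ contains at most $N-1$ points of the support of $w_x$. If $\tau\ge1/2$, then $s<N$ and any $b$ will do.

Otherwise, choose $b$ uniformly from $\Sigma$. If $u\in B_b$, then $t(u)-b$ is nonnegative. Its coordinate sum does not depend on $b$ and is at most $\tau L$ by $(*)$. So the set of such $b$ lies in a reflected copy of $\Sigma$, scaled by at most $\tau/(1-\tau)$. The expected number of support points in $B_b$ is therefore at most $s(\tau/(1-\tau))^{d-1}<N$, which proves the claim.

**Localizing.** Let $\sigma$ be the image of $\mu_x$ under $y\mapsto(e^{b_i}(y_i-x_i))_i$. Fix a smooth $\chi$ supported in $(-1,1)^d$ with $\chi(0)=1$. Parts (4), (3) and (2) of Lemma 2 give
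$$\|\mu_x\|\ge c\,e^{-\nu(1-\tau)L}\,[\chi\sigma].$$
The measure $\chi\sigma$ has an atom of mass 1 at the origin and at most $N-1$ other atoms. Each of the others has $\ell_\infty$ norm at least $h=e^{-\tau L/d}$. Indeed, an atom closer to the origin would come from a point $u$ with $t_i(u)>b_i+\tau L/d$ for all $i$, contradicting $(*)$.

**Bounding the cancellation.** Let $\tilde\sigma$ be the image of $\chi\sigma$ under $y\mapsto y/h$. Each atom $z\ne0$ of $\tilde\sigma$ has a coordinate $i(z)$ with $|z_{i(z)}|\ge1$. Taking a product over these atoms, set
$$\psi(y)=\chi(y)\prod_z\big(1-y_{i(z)}/z_{i(z)}\big).$$
Then $\tilde\sigma(\psi)=1$, and $\psi\in C\mathcal F$ with $C$ independent of the atoms. Thus $[\tilde\sigma]\ge1/C$.

Since $\chi\sigma=\tilde\sigma^{1/h}$, Proposition 4 gives $[\chi\sigma]\ge c\,h^{\kappa(N)+\eta}$. Therefore
$$\|\mu_x\|\ge c\exp\Big(-\nu(1-\tau)L-\frac{\tau(\kappa(N)+\eta)}{d}L\Big).\qquad\blacksquare$$

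### B.4 The construction

*Proof of Proposition 3.* For an integer $0\le z<P$, every coordinate of $RQ_j(z)$ is an integer in $[0,CR]$. Hence every coordinate of $y(z)$ belongs to
$$Z=\Big\{qh+\sum_{j<J}q_jh^{2^j}/R:\ q,q_j\in\mathbb N_0,\ q<R^D,\ q_j\le CR\Big\},$$
which has $O(R^{D+J})$ elements.

The point $y(1/R)$ is the expansion of $x$ truncated after $2^JD\ge pD$ digits. Thus $\|x-y(1/R)\|_\infty\le h^p$.

Next fix $\xi\in\mathbb R^\gamma$ and consider
$$F(t,z)=\exp\Big(\mathrm i\xi\cdot\Big(y_0+\sum_{j<J}t^{2^j}Q_j(z)\Big)\Big),\qquad 0\le t\le1,\quad0\le z\le P .$$
The coefficients of each $Q_j$ lie in $[0,1]^\gamma$ and $|F|=1$, so $|\partial_t^pF|\le C(1+\|\xi\|_1)^p$. Since $\deg Q_j<2^jD$, the Taylor coefficient of $t^q$ at $t=0$ is a polynomial in $z$ of degree at most $qD$. Taylor's theorem therefore gives
$$e^{\mathrm i\xi\cdot y(z)}=F(h,z)=\Pi(z)+O\big(h^p(1+\|\xi\|_1)^p\big)$$
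uniformly for $0\le z\le P$, where $\Pi$ is a polynomial of degree at most $(p-1)D<P$.

The weights reproduce $\Pi(1/R)$ exactly from $\Pi(0),\dots,\Pi(P-1)$, and they are bounded in terms of $P$. Also $|e^{\mathrm i\xi\cdot x}-e^{\mathrm i\xi\cdot y(1/R)}|\le h^p\|\xi\|_1$. It follows that $|\hat\mu_x(\xi)|\le C\min\{1,h^p(1+\|\xi\|_1)^p\}$, and Lemma 1 completes the proof. $\blacksquare$

*Proof of Theorem 3.* Form $g=\lceil d/\gamma\rceil$ groups of at most $\gamma$ coordinates. Choose
$$D=\lfloor(J+1)/\varepsilon\rfloor\ge J/\varepsilon,\qquad\ell=\lceil g/\varepsilon\rceil\le2g/\varepsilon .$$
For an integer $R_0\ge2$, use Algorithm 1 with $R=R_0^l$ as the level-$l$ rule in each group. Proposition 2 applies with $T=R_0^D$, $V=R_0^{\gamma(D+J)}$ and $P=pD$, and with $C_0$ independent of $R_0$.

The combined rule has $O(R_0^{\gamma(D+J)\ell})$ inducing points and error $O(R_0^{-\nu D(\ell+1-g)})$. Given $m$, take the largest $R_0$ for which the bound (P1) is at most $m$. The error is then $O(m^{-\alpha})$ with
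$$\alpha=\frac\nu\gamma\cdot\frac D{D+J}\cdot\frac{\ell+1-g}{\ell}\ge\frac{(1-\varepsilon)^2\nu}{\gamma}.$$
The density is at most
$$\binom\ell g(pD)^g\le\Big(\frac{2e}\varepsilon\Big)^g\Big(\frac{p(J+1)}\varepsilon\Big)^g.\qquad\blacksquare$$

### B.5 Proofs of Theorem 1 and Corollary 1

We first record three consequences of Theorem 2. Suppose $E(m,s)=O(m^{-\theta\nu})$ for some $\theta>0$. For $\tau\in(0,1]$, put
$$N_\tau=1+\Big\lfloor s\min\Big\{1,\frac\tau{1-\tau}\Big\}^{d-1}\Big\rfloor .$$
Letting $m\to\infty$ and then $\eta\to0$ in Theorem 2 gives
$$\kappa(N_\tau)\ge\nu d\Big(1-\frac{1-\theta}\tau\Big).\tag{3}$$

Let $\beta=\max\{2,1+\nu\}$. Every integer $a\ge0$ satisfies $\min(a,\nu)\le\nu\log_\beta(a+1)$. For $\nu<1$ this is immediate. For $\nu\ge1$ it follows from concavity when $a\le\nu$ and from monotonicity when $a>\nu$. Hence $\kappa(N)\le\nu\log_\beta N$, and (3) with $\tau=1$ yields
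$$s+1\ge\beta^{\theta d}.\tag{4}$$

Now suppose $1/2<\theta<1$, and take $1-\theta<\tau<1/2$. The right side of (3) is positive while $\kappa(1)=0$, so $N_\tau\ge2$. Letting $\tau$ decrease to $1-\theta$ yields
$$s\ge\Big(\frac\theta{1-\theta}\Big)^{d-1}.\tag{5}$$

**Part (a).** Since $\beta^2\ge2+\nu$, inequality (4) gives
$$2\ln(s^*+1)\ge\theta d\ln(2+\nu).$$
We also have
$$4\ln(s^*+1)\ge\theta d\ln\frac1{1-\theta}.$$
When $1-\theta\ge1/16$, this follows from (4) and $\beta\ge2$. Otherwise it follows from (5), using $\theta/(1-\theta)\ge(1-\theta)^{-1/2}$ and $d-1\ge\theta d/2$. Adding the two inequalities proves the lower bound.

For the upper bound, apply Theorem 3. If $\theta\le1/4$, take $\varepsilon=1/2$ and $\gamma=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$. If $\theta>1/4$, take $\varepsilon=(1-\theta)/2$ and $\gamma=1$. In both cases,
$$(1-\varepsilon)^2/\gamma\ge\theta,\qquad\varepsilon\ge(1-\theta)/2,\qquad\lceil d/\gamma\rceil\le9\theta d,$$
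where the last bound uses $\theta d\ge1$. Since $1+\lceil\log_2p\rceil\le p\le1+\nu$,
$$s^*\le\Big(\frac{8e(1+\nu)^2}{(1-\theta)^2}\Big)^{9\theta d}.$$
Taking logarithms proves (a).

**Part (b).** The lower bound is (4). For the upper bound, apply Theorem 3 with $\varepsilon=1/\ln\nu$ and $\gamma=\lfloor(1-\varepsilon)^2/\theta\rfloor$. Under the stated limits, $\lceil d/\gamma\rceil=(1+o(1))\theta d$. Thus
$$\ln s^*\le(1+o(1))\,\theta d\,\big(\ln\nu+O(\ln\ln\nu)\big).$$

**Part (c).** Take $\tau=2d(1-\theta)\le1/2$ in (3), so that $\kappa(N_\tau)\ge\nu d-\nu/2$. Each of the $d$ summands defining $\kappa$ is at most $\nu$. A maximizing index $a$ therefore has $a_i\ge\lceil\nu/2\rceil$ for every $i$. Hence
$$s^*(2\tau)^{d-1}\ge N_\tau-1\ge(1+\lceil\nu/2\rceil)^d-1\ge\lceil\nu/2\rceil^d,$$
which is the lower bound.

For the upper bound, apply Proposition 2 to the Lagrange rules of A.3, with $g=d$ and $\ell=\lceil(d-1)/(1-\theta)\rceil\ge d$. Take $T$ of order $m^{1/\ell}$. The error decays with exponent $\nu(\ell+1-d)/\ell\ge\theta\nu$, and the density is at most
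$$d\binom{\ell-1}{d-1}p^d\le d\,p^d\Big(\frac e{1-\theta}\Big)^{d-1}.$$

**Part (d).** Apply Theorem 2 with $N=1$, $\eta=\nu d/2$ and $\tau=\frac14s_m^{-1/(d-1)}$. Its constant does not depend on $s_m$ or $\tau$, so
$$E(m,s_m)\ge c\,(m\ln^dm)^{-\nu+\nu\tau/2}.$$
The assumed error bound forces $\tau=O(\ln\ln m/\ln m)$, which is the lower bound on $s_m$.

For the upper bound, use the Lagrange rules with $T=\lceil\ln m\rceil$. Take the largest $\ell$ such that $d\ell^{d-1}C_0^dT^\ell\le m$. For large $m$, we have $d\le\ell\le\ln m/\ln\ln m$ and $T^\ell\ge m/(\ln m)^{O(1)}$. Proposition 2 gives error $m^{-\nu}(\ln m)^{O(1)}$ with density $O(\ell^{d-1})$. $\blacksquare$

*Proof of Corollary 1.* If $2\alpha\le\nu\le\alpha d$, part (a) gives
$$\ln(s^*(\alpha)+1)=\Theta\Big(\frac{\alpha d}\nu\ln(2+\nu)\Big).$$
This is $O(\ln d)$ when $\nu=\Omega(d)$. If $\nu>\alpha d$, the spectral density is at most a constant times the one with smoothness $\alpha d$. So $s^*(\alpha)$ is at most its value at that smoothness, which is polynomial in $d$.

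Conversely, suppose $\nu/d\to0$ along a subsequence. Considering $\nu\le\sqrt d$ and $\nu>\sqrt d$ separately gives
$$\frac{(d/\nu)\ln(2+\nu)}{\ln d}\ge\min\Big\{\frac{\sqrt d\,\ln2}{\ln d},\ \frac d{2\nu}\Big\}\to\infty .$$
Thus $s^*(\alpha)$ is superpolynomial along that subsequence. $\blacksquare$
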